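# M-smoother with a signed kernel and the critical height of a jump

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local linear M-smoother is meant to fit one side of a jump without modelling the other side. We ask how high the jump must be for this to cost nothing. The pixel of interest lies in a smooth piece that fills a fixed fraction of the window. The rest of the image is arbitrary, except that its values stay at least Δ away from this piece. The noise is a known normal scale mixture with finite Fisher information and characteristic function $e^{-W}$. Error is measured pointwise, in probability.

We construct an M-smoother with an explicit signed kernel which, in any dimension, attains the jump-free minimax rate $r_n$ once Δ exceeds
$$\Delta^*=\frac2\pi\int_1^\infty \min\{W(\omega),\log(1/r_n)\}\,\omega^{-2}\,d\omega$$
by a constant. If $\int_1^\infty W(\omega)\omega^{-2}d\omega$ converges and the piece is in the majority, every fixed height is enough. If the integral diverges, then under a regularity condition $\Delta^*$ is necessary to first order for every estimator. This holds when the noise has heavier tails than every Gaussian, or when its law is known only to within $r_n$ in total variation. In these cases we also find the minimax exponent below the threshold. For exactly Gaussian noise we locate the threshold to within ten percent.

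**Key words:** edge preservation, local linear fit, logarithmic integral, M-estimation, minimax rate, nonparametric regression.

## 1 Introduction

Noise is removed from an image by averaging over a window, and near an edge the window contains pixels from other objects. If the edge is regular and the image is smooth on both sides, one can estimate the edge and smooth around it; see Korostelev and Tsybakov (1993). Often no such description is available. The other pixels may belong to a texture, or to many small objects.

The M-smoother of Chu et al. (1998) was designed to need no such description. It uses a score that discounts distant grey levels, and takes the local minimum closest to the observed value. Rue et al. (1997) added a local linear fit, so that a piece ending at a jump should be estimated as accurately as an interior one.

The theory of these smoothers assumes that the two sides do not interfere. For a jump of height Δ and noise density $f$, Rue et al. require $f(x)+f(x-\Delta)$ to have local maxima exactly at $0$ and Δ. This forces $f'(\Delta)=0$, which excludes Gaussian, Laplace, logistic and Student noise. Hillebrand and Müller (2007) prove consistency at edges and corners when the support of the noise is shorter than the jump. For Gaussian noise, Arias-Castro et al. (2012) show that a local polynomial Yaroslavsky filter matches an oracle that knows the segmentation, if the jump exceeds a large multiple of $\sqrt{\log n}$ standard deviations. These results do not say what height is needed, or what can be done at lower heights.

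A related problem is the estimation of a location when some observations have shifted means, with no lower bound on the shifts. With Gaussian noise and a fixed fraction of shifts, the rates are logarithmic; see Cai and Jin (2010), Carpentier et al. (2021) and Kotekal and Gao (2024). Diakonikolas et al. (2026) treat other noise laws.

The contribution of this article is a formula for the critical height and a formula for the rate below it, under the assumptions of Section 3. Both are given in terms of the characteristic function of the noise, which we take to be a known normal scale mixture. The answer depends strongly on the noise. For a piece that is in the majority, Laplace noise permits the jump-free rate at every fixed height. Logistic and Student noise require a height of order $\log\log n$, and Gaussian noise requires order $\sqrt{\log n}$. The upper bounds are attained by the estimator of Rue et al., with a new kernel and a restricted set of local minima.

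Several classical ideas enter the proofs. Division by the characteristic function is the device of Stefanski and Carroll (1990). The logarithmic integral comes from the theory of Beurling and Malliavin (1962), and our placement of zeros follows Koosis (1992). The substitution $\omega\mapsto\sqrt{\omega^2-y^2}$ is the one behind the Dolph–Chebyshev and Kaiser windows. The equation for $y$ is of Mhaskar–Rakhmanov–Saff type (Saff and Totik, 1997); Batenkov et al. (2019) use related potential theory for extrapolation. The lower bounds use duality as in Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Section 2 defines the estimator, and Section 3 contains the theorems and their proofs. Section 4 evaluates the formulas for common noise laws. Section 5 discusses what remains open.

## 2 Description of the estimator

We observe
$$Y_j=m(x_j)+\epsilon_j$$
at $n$ pixels in $[0,1]^d$, and wish to estimate $m$ at one of them, denoted by $x_0$. Fix a smoothness $s>0$. The window consists of the $N\asymp nh^d$ pixels with $\|x_j-x_0\|_\infty\le h$. Let $z_j$ be the vector of nonconstant monomials of degree less than $s$ in $(x_j-x_0)/h$. The score is
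$$S(a,b)=-\frac1N\sum_j L(Y_j-a-b^Tz_j),$$
summed over the window. For $1<s\le2$ this is a local linear fit.

Let $\alpha\in(0,1)$ be a lower bound for the fraction of the window filled by the piece containing $x_0$. Put $\alpha'=1/2$ if $\alpha>1/2$, and $\alpha'=\alpha/2$ otherwise. A *candidate* is a local minimizer of $S$ with $S(a,b)\le-\alpha'$ and $\|b\|_\infty<1/y$, where $y$ is defined below. The estimate $\hat m(x_0)$ is the intercept $a$ closest to $Y_0$ among the candidates. If there is no closest one, we return $Y_0$.

It remains to define $L$. The nominal noise density $f$ is that of $\sqrt V$ times an independent standard normal variable, where $V>0$. Write
$$\hat f(\omega)=\mathrm E\,e^{-V\omega^2/2}=e^{-W(\omega)}.$$
The ratio $W'(\omega)/\omega$ is the mean of $V$ under the tilt $e^{-V\omega^2/2}$, so it is positive and nonincreasing for $\omega>0$.

Given a precision $T>0$, define $\Omega>0$ by $W(\Omega)=T$. Let λ be the measure on $(0,\Omega]$ with $\lambda((\omega,\infty))=W'(\omega)/\omega$ for $0<\omega<\Omega$. Then
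$$\{T-W(\omega)\}_+=\tfrac12\int(\xi^2-\omega^2)_+\,\lambda(d\xi).\tag{1}$$
For $y>0$ and $\xi>y$ write $\kappa=\sqrt{\xi^2-y^2}$, and set
$$\tau(y)=\frac2\pi\int_{\xi>y}\kappa\,d\lambda=\frac2\pi\int_y^\Omega\frac{W'(\omega)}{\sqrt{\omega^2-y^2}}\,d\omega ,\tag{2}$$
with $\tau(y)=0$ for $y\ge\Omega$. The function τ is continuous, and strictly decreasing on $(0,\Omega]$.

Let Δ be a lower bound for the jump height, and let $y_1$ be a large constant. For the estimator we take the smallest $y\ge y_1$ with
$$\tau(y)+2/y\le\Delta.\tag{3}$$
Define $t_1<t_2<\cdots$ by $Z(t_k)=k$, where
$$Z(t)=\frac1{\pi^2}\int_{\xi>y}\int_0^t x\log\left|\frac{x+\kappa}{x-\kappa}\right|dx\,d\lambda ,$$
and put
$$A(\omega)=\prod_{k\ge1}\Big(1-\frac{\omega^2}{t_k^2+y^2}\Big),\qquad g^2=\frac2\pi\int_{\xi>y}\arctan\frac\kappa y\,d\lambda .$$
Let $M$ be the characteristic function of a fixed symmetric $C^\infty$ density supported on $[-1,1]$. The kernel is
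$$L(t)=\int_{-\Omega}^{\Omega}\frac{\Phi(\omega)}{\hat f(\omega)}\,e^{i\omega t}\,d\omega,\qquad \Phi(\omega)=\frac g{\sqrt{2\pi}}\,A(\omega)M(\omega/y).\tag{4}$$
It is real and even, but not nonnegative. Its convolution with $f$ will turn out to be nearly a Gaussian bump of width $g$, and extremely flat beyond Δ.

## 3 Theoretical results

Put $h_0=n^{-1/(2s+d)}$. We use the following assumptions.

**A1** The design is a regular square grid of $n$ points in $[0,1]^d$, and $n\to\infty$.

**A2** There are a function μ and a set $D$ of pixels containing $x_0$ such that $m=\mu$ on $D$ and $|m-\mu|\ge\Delta$ off $D$. The function μ belongs to a fixed Hölder ball of smoothness $s$. For every $h\in[h_0,1]$, the set $D$ contains at least a fraction α of the window.

**A3** The errors are iid, and their law is within total variation distance $\rho=\rho_n\to0$ of $f$. The value $\rho=0$ is allowed. The density $f$ is a fixed, known normal scale mixture with finite Fisher information.

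**A4** The height $\Delta=\Delta_n$ is bounded away from zero. Either $\alpha>1/2$, or $q=\int_{-\infty}^{-\Delta/2}f\le0.15$.

**A5** We have $\int(1+t^2)f(t)^2dt<\infty$. For some $c_0\in(0,1]$, $\omega W'(\omega)\ge\omega^{c_0}$ for all large ω.

Apart from the fraction α, nothing is assumed about the shape of $D$, so $x_0$ may lie on an edge, at a corner or in a comb. Assumption **A4** makes it possible to tell which piece $x_0$ belongs to.

Let $R_n$ be the infimum of those η for which some estimator $\tilde m$ satisfies $P(|\tilde m-m(x_0)|>\eta)\le1/3$ for all signals and error laws allowed by **A2** and **A3**. Set
$$r_n=\max\{\rho,\,n^{-s/(2s+d)}\},\qquad T_0=\log(1/r_n),\qquad \Delta^*=\frac2\pi\int_1^\infty\frac{\min\{W(\omega),T_0\}}{\omega^2}\,d\omega .$$
Here $r_n$ is the minimax rate when there are no jumps. Further, set
$$J(\Delta,T)=\min_{y\ge0}\{\Delta y+I(y)\},\qquad I(y)=\frac2\pi\int_0^{\pi/2}\Big\{T-W\Big(\frac y{\sin\vartheta}\Big)\Big\}_+d\vartheta ,\tag{5}$$
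$$T(h)=\min\{\log(1/\rho),\ \tfrac12\log(nh^d)\},\qquad \chi(\Delta)=\min\{1,f(\Delta/2+2)\}^{1/2}.$$
The estimator with bandwidth $h$ uses $T=T(h)$. We have $0\le J\le T$ and $T(h_0)=T_0$, and $J$ is nondecreasing in $T$. Hence there is a unique $h_*\in[h_0,1]$ with
$$h_*^s=\exp\{-J(\Delta,T(h_*))\}.\tag{6}$$

**Theorem 3.1.** *Assume **A1**–**A4**.*

*(i) If $\int_1^\infty W(\omega)\omega^{-2}d\omega<\infty$, then $R_n\asymp r_n$.*

*(ii) There is a constant $C_0$, depending only on $f$, such that $R_n\asymp r_n$ whenever $\Delta\ge\Delta^*+C_0$.*

*(iii) Suppose that the integral in (i) diverges, that **A5** holds, and that $\limsup\Delta/\Delta^*<1$. Suppose also that $V$ is unbounded, or $\rho\ge n^{-s/(2s+d)}$, or $\Delta=o(\Delta^*)$. Then $R_n/r_n\to\infty$.*

**Theorem 3.2.** *Under **A1**–**A5** there is a constant $C$ such that, for large $n$,*
$$T_0^{-C}\,\chi(\Delta)\,h_*^s\le R_n\le T_0^{C}\,h_*^s .$$
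*The factor $\chi(\Delta)$ can be omitted if $\rho\ge n^{-s/(2s+d)}$. The upper bound is attained by the estimator of Section 2 with $h=h_*$.*

**Remark:** The upper bounds in Theorem 3.1 are attained with $h=h_0$ and a kernel built from $W(\omega)+|\omega|^{1/2}$. In the remaining range $\Delta\le\Delta^*+C_0=O(\sqrt{\log n})$, the factor $1/\chi(\Delta)$ is bounded for a fixed jump. It is at most a power of $\log n$ if $f$ has polynomial tails, and it is $n^{o(1)}$ whenever $V$ is unbounded. Unbounded $V$ is the same as tails heavier than every Gaussian.

**Proof:** The proof occupies the rest of this section. The letters $c,C$ denote positive constants that do not depend on $n$, Δ, $T$ or $y$.

### 3.1 A harmonic function

Let $\mathcal P$ denote the Poisson integral in the upper half plane. For $\kappa>0$ put
$$u_\kappa(z)=\frac{2\kappa}\pi\,\mathrm{Im}\,z+\mathcal P\big[\tfrac12(\kappa^2-t^2)_+\big](z).$$
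Direct integration gives, for $x>0$,
$$u_\kappa(ix)=\frac1\pi\Big\{(\kappa^2+x^2)\arctan\frac\kappa x+\kappa x\Big\},\qquad \frac d{dx}u_\kappa(ix)=\frac{2x}\pi\arctan\frac\kappa x\in[0,x].\tag{7}$$
Parseval's formula for the sine transforms of $e^{-xv}$ and $2\sin(\kappa v)/v$ gives
$$\int_0^\infty\frac t{t^2+x^2}\log\left|\frac{t+\kappa}{t-\kappa}\right|dt=\pi\arctan\frac\kappa x.\tag{8}$$
A harmonic function that is symmetric about the imaginary axis is determined by its values on that axis. Therefore (7) and (8) imply
$$u_\kappa(z)=\frac{\kappa^2}2+\frac1{\pi^2}\int_0^\infty\log\left|1-\frac{z^2}{t^2}\right|\,t\log\left|\frac{t+\kappa}{t-\kappa}\right|dt$$
and
$$|\nabla u_\kappa(z)|=\frac1\pi\left|z\log\frac{z+\kappa}{z-\kappa}\right|\le|z|\Big\{1+\log\Big(1+\frac{2|z|}{\mathrm{Im}\,z}\Big)\Big\}.\tag{9}$$

For any $y\in[1,\Omega)$, put $u=\int_{\xi>y}u_\kappa\,d\lambda$. The measure in this integral has mass at most $W'(1)$. By (1) and (2), the boundary values of $u$ are $u(t)=\{T-W(\sqrt{t^2+y^2})\}_+$, and
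$$u(z)=\tau(y)\,\mathrm{Im}\,z+\mathcal P[u](z)=u(0)+\int_0^\infty\log|1-z^2/t^2|\,dZ(t).\tag{10}$$
By (7), $u(ix)$ increases with $x$, and $u_\kappa(ix)\le(\kappa^2+x^2)/2$. With (1) this gives
$$u\big(i\sqrt{y^2-\omega^2}\big)\le T-W(\omega)\qquad(|\omega|\le y).\tag{11}$$
Differentiation of (5) shows that $I'=-\tau$. Thus $I$ is convex, and the minimum in (5) is attained where $\tau(y)=\Delta$ when such a $y$ exists. The substitution $t=y\cot\vartheta$ gives $\mathcal P[u](iy)=I(y)$. Hence
$$U:=u(iy)=\tau(y)y+I(y)=J(\tau(y),T)\ \ge\ u(0)=T-W(y).\tag{12}$$

Finally, integration by parts and the bound $W'(\omega)\le W'(1)\omega$ for $\omega\ge1$ give
$$\tau(1)=\frac2\pi\int_1^\infty\frac{\min\{W(\omega),T\}}{\omega^2}\,d\omega+O(1)=O(\sqrt T).\tag{13}$$

### 3.2 The upper bounds

In the next two lemmas $y$ is given by (3), and the growth condition in **A5** is assumed. The symbol $o(1)$ refers to the limit in which first $n\to\infty$ and then $y_1\to\infty$. It is uniform over the signals and error laws. Put
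$$\Lambda(t)=(L*f)(t)=\int_{-\Omega}^\Omega\Phi(\omega)e^{i\omega t}d\omega .$$

**Lemma 3.3.**

*(a) $g\le C$, $g^2\le\Delta/y$, and $2\{U-u(0)\}\ge g^2y^2\ge cy^{c_0}$.*

*(b) $\int_{-\Omega}^\Omega(1+|\omega|)^k|\Phi(\omega)|/\hat f(\omega)\,d\omega\le C_k\,y^{k+6}e^{T-U}$ for every $k\ge0$.*

*(c) $|\Lambda'(t)|\le Cy^7e^{-U}$ for $|t|\ge\Delta-1/y$.*

*(d) $\Lambda(gt)-e^{-t^2/2}$ and its first two derivatives are $o(1)$, uniformly in $t$.*

**Proof:** The first three inequalities in (a) follow from the definition of $g$, (3) and (7). For the last one, suppose first that $\Omega>2y$. Then $g^2\ge\lambda((2y,\infty))/2=W'(2y)/(4y)$, and **A5** applies. If $\Omega\le2y$, then $y>y_1$ for large $n$, so equality holds in (3). Moreover $\kappa\le2y$, so $g^2\ge\tau(y)/(2y)\ge c/y$.

Next let $B(z)=\prod_k(1-z^2/t_k^2)$, so that $A(\omega)=B(\sqrt{\omega^2-y^2})/B(iy)$. Put $k_z(t)=\log|1-z^2/t^2|$. By (10) and integration by parts,
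$$\log|B(z)|-\{u(z)-u(0)\}=\int_0^\infty\{Z(t)-\lfloor Z(t)\rfloor\}\,k_z'(t)\,dt\le\int_0^\infty(k_z')_+\,dt .$$
Let $z=x+iv$ with $v>0$. If $|x|\le v$, then $k_z$ is decreasing, and the right side is zero. Otherwise $k_z$ decreases to $\log(2|x|v/|z|^2)$ and then increases to $0$, so the right side is at most $\log(|x|/v)$.

Take $v=(1+|x|)^{-2}$. By (9), $u(x+iv)\le u(x)+C$. Also $|B(x)|\le|B(x+iv)|$, because the zeros are real. We obtain
$$|B(x)|\le C(1+|x|)^3e^{u(x)-u(0)},\qquad B(i|x|)\le e^{u(i|x|)-u(0)}\le e^{\tau(y)|x|}.$$
Since $|B(z)|\le B(i|z|)$, both $B$ and $A$ have exponential type at most $\tau(y)$.

Letting $x\downarrow0$ in (8) shows that $Z(t)\le Ct^2$. Since $k_{iy}$ is decreasing,
$$\log B(iy)\ge\int_{t_1}^\infty k_{iy}\,dZ\ge U-u(0)-\int_0^1\log(1+Cy^2/x)\,dx\ge U-u(0)-\log(Cy^2).$$
We combine these bounds, using (11) when $|\omega|\le y$. For all real ω this gives
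$$|A(\omega)|\le Cy^2(1+|\omega|)^3\exp\big[\{T-W(\omega)\}_+-U\big].\tag{14}$$

As $M$ decreases faster than any power, (b) follows from (14). The function Φ has exponential type at most $\tau(y)+1/y\le\Delta-1/y$. By the Paley–Wiener theorem, $\int_{\mathbb R}\Phi(\omega)e^{i\omega t}d\omega$ vanishes for $|t|\ge\Delta-1/y$. For such $t$ we therefore have $|\Lambda'(t)|\le\int_{|\omega|>\Omega}|\omega\Phi(\omega)|\,d\omega$, and (14) gives (c).

For (d), write
$$\Lambda(gt)=\frac1{\sqrt{2\pi}}\int_{|x|\le g\Omega}A(x/g)\,M\{x/(gy)\}\,e^{ixt}dx .$$
By (8), $2\int(t^2+y^2)^{-1}dZ(t)=g^2$. Hence $2\sum_k(t_k^2+y^2)^{-1}$ lies between $g^2-2/y^2$ and $g^2$. By (a), $gy\to\infty$. The product formula for $A$ now shows that $A(x/g)\to e^{-x^2/2}$ pointwise, and that $0\le A(x/g)\le e^{-x^2/4}$ for $|x|\le gy$. By (14) and (a), the range $|x|>gy$ contributes at most $Cy^Ce^{u(0)-U}=o(1)$, even after two differentiations. Dominated convergence proves (d). ∎

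**Lemma 3.4.** *Let $h\ge h_0$ satisfy $yh^{\min(1,s)}=o(1)$. With probability at least $1-2q-o(1)$,*
$$|\hat m(x_0)-m(x_0)|\le C(h^s+y^Ce^{-U}).\tag{15}$$
*If $\alpha>1/2$, the probability is $1-o(1)$.*

**Proof:** Put $F=-S$ and $\bar F(a,b)=N^{-1}\sum_j\Lambda(m(x_j)-a-b^Tz_j)$. Then
$$F-\bar F=\int_{-\Omega}^\Omega\frac{\Phi(\omega)}{\hat f(\omega)}\,e^{-i\omega a}X_\omega(b)\,d\omega,$$
where
$$X_\omega(b)=\frac1N\sum_je^{i\omega\{m(x_j)-b^Tz_j\}}\{e^{i\omega\epsilon_j}-\hat f(\omega)\}.$$
A partial derivative of $X_\omega$ of order $k$ has expected modulus at most $|\omega|^k(N^{-1/2}+2\rho)\le C|\omega|^ke^{-T}$. On the cube $\|b\|_\infty\le1$, the supremum of a smooth function is bounded by a constant times the $L^1$ norms of its derivatives of order at most $\dim b$.

Let ζ be the supremum of the moduli of $F-\bar F$ and of its first and second derivatives, over all $a$ and over this cube. Lemma 3.3(b) gives $\mathrm E\zeta\le Cy^Ce^{-U}$. By Markov's inequality, with a larger $C$, the event $\zeta\le y^Ce^{-U}$ has probability $1-o(1)$. We work on this event. By Lemma 3.3(a), $\zeta=o(1/y)$.

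We also have $1/y=o(g)$ and $g=o(\Delta)$. Consider the zone
$$|a-\mu(x_0)|\le\Delta-\sqrt{\Delta g},\qquad\|b\|_\infty<1/y,$$
and write $t=\{a-\mu(x_0)\}/g$. In this zone, the residual $m(x_j)-a-b^Tz_j$ equals $-gt+o(g)$ for $x_j\in D$. For $x_j\notin D$, its modulus divided by $g$ tends to infinity.

Let $\alpha_D\ge\alpha$ be the fraction of the window that lies in $D$, and let $\Gamma=N^{-1}\sum_{x_j\in D}(1,z_j^T)^T(1,z_j^T)$. By Lemma 3.3(d), uniformly in the zone,
$$F=\alpha_De^{-t^2/2}+o(1),\qquad g\,\partial_aF=-\alpha_Dte^{-t^2/2}+o(1),$$
$$g^2\nabla^2F=(t^2-1)e^{-t^2/2}\,\Gamma+o(1).$$

The smallest eigenvalue of Γ is bounded away from zero. Indeed, by compactness, the volume of $\{|P|\le2c\}$ in $[-2,2]^d$ tends to zero with $c$, uniformly over polynomials $P$ of the given degree with unit coefficient norm. These polynomials are uniformly Lipschitz, and the rescaled grid spacing tends to zero. So for small $c$, we have $|P|\le c$ on at most a fraction $\alpha/2$ of the window.

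The first two expansions show that every candidate in the zone has $t=o(1)$. The third shows that $\nabla^2F\le-cg^{-2}$ on the convex set $\{|t|\le1/2,\ \|b\|_\infty<1/y\}$. Thus the zone contains at most one candidate.

Let $(a_0,b_0)$ be the coefficients of the Taylor polynomial of μ at $x_0$, so that $a_0=m(x_0)$ and $b_0=o(1/y)$. At this point the residuals are $O(h^s)$ on $D$, and at least $\Delta-1/y$ in modulus off $D$. Since Λ is even, Lemma 3.3(c) and (d) give
$$g^2\|\nabla F(a_0,b_0)\|\le C(h^s+y^Ce^{-U})=o(1/y).$$
By strong concavity, $F$ has a local maximum within $C(h^s+y^Ce^{-U})$ of $(a_0,b_0)$. Its value is $\alpha_D+o(1)>\alpha'$, so it is a candidate.

Outside the zone, the pixels of $D$ contribute $o(1)$, and so $F\le1-\alpha+o(1)$. If $\alpha>1/2$, there is therefore no other candidate. In general, all other candidates have $|a-m(x_0)|\ge(1-o(1))\Delta$. The right one is then selected if $|\epsilon_0|<(1-o(1))\Delta/2$, which has probability $1-2q-o(1)$. ∎

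By **A4**, we can fix $y_1$ so large that (15) holds with probability at least $2/3$ for large $n$.

For Theorem 3.2 take $h=h_*$, and write $J=J(\Delta,T(h_*))$. By (12) and Lemma 3.3(a), $J\ge U\ge cy^{c_0}$. Hence (6) implies the condition on $h$ in Lemma 3.4. If equality holds in (3), then $J\le\Delta y+I(y)=U+2$. Otherwise $y=y_1$, and $J\le T\le U+W(y_1)$. Finally, $y\le\Omega\le CT^{1/c_0}$ and $T\le CT_0$. So (15) is the upper bound in Theorem 3.2.

For Theorem 3.1(i) and (ii), take $h=h_0$. Replace $W$ by $W(\omega)+|\omega|^{1/2}$ throughout the construction, but keep the factor $1/\hat f$ in (4). The new function has the required monotonicity and growth. Since it exceeds $W$, both lemmas remain valid. The replacement increases $\tau(y)$ by at most $Cy^{-1/2}$.

In case (ii), (13) shows that (3) holds at $y=y_1$. In case (i), monotonicity of $W'(\omega)/\omega$ gives $W'(\omega)\le2W(\omega)/\omega$. Splitting (2) at $2y$, we get for the original $W$
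$$\tau(y)\le CW'(y)+C\int_{2y}^\infty\frac{W'(\omega)}\omega\,d\omega\le C\int_y^\infty\frac{W(\omega)}{\omega^2}\,d\omega .$$
So (3) again holds at $y=y_1$ if $y_1$ is large. In both cases $U\ge T_0-C$ by (12), and (15) gives $R_n\le Cr_n$.

### 3.3 The lower bounds

Even without jumps, $R_n\ge cr_n$. To see this, compare two opposite bumps of height $ch_0^s$ and width $h_0$. The resulting laws are close in Hellinger distance, because the Fisher information is finite. Also, the constant signals $\pm c\rho$ give identical data if the noise is shifted by $\mp c\rho$, which **A3** allows.

The next lemma shows that the far side of a jump can imitate a small shift of the near side. Write $\|r\|^2=\int(1+t^2)r(t)^2dt$.

**Lemma 3.5.** *Assume **A5** and $\Delta\le\tau(1)$. Let $y\ge1$ now solve $\tau(y)=\Delta$, and put*
$$\eta(\Delta,T)=c\,(1+\Delta)^{-2}y^{-3}e^{-J(\Delta,T)}$$
*with a small constant $c$. For $0<\theta\le1$ and $0\le\eta\le\theta\,\eta(\Delta,T)$ we can write*
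$$f(\cdot-\eta)-f(\cdot+\eta)=\nu*f+r .$$
*Here $\|r\|\le\theta e^{-T}$, and ν is an odd signed measure on $\{|t|\ge\Delta+1/y\}$ with $|\nu|(\mathbb R)\le\theta$.*

**Proof:** Put $\Delta'=\Delta+1/y$ and $J=J(\Delta,T)$. Let $\mathcal C$ be the set of all $\nu*f+r$ such that ν is carried by $\{|t|\ge\Delta'\}$, $\int(1+|t|)\,d|\nu|\le1$ and $\|r\|\le e^{-T}$. This set is convex and symmetric, with nonempty interior in the Hilbert space with norm $\|\cdot\|$. It suffices to show that it contains $\{f(\cdot-\eta)-f(\cdot+\eta)\}/\theta$, since we may then take odd parts.

Suppose it does not. The Hahn–Banach theorem gives a real function ψ such that, with $\Psi=\psi*f$,
$$\int\frac{\psi(t)^2}{1+t^2}\,dt\le e^{2T},\qquad|\Psi(t)|\le1+|t|\quad(|t|\ge\Delta'),\qquad\Psi(\eta)-\Psi(-\eta)\ge\theta .$$
Put $\beta=1/(1+\Delta)$ and $G(t)=\Psi(t)M(\beta t)$. Since $M(\beta\eta)\ge1/2$, we have $G(\eta)-G(-\eta)\ge\theta/2$.

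The Fourier transform $\hat G(\omega)$ is the integral of ψ against the convolution of $f$ with $M(\beta t)e^{-i\omega t}$. The transform of this convolution is $\hat f$ times a smooth bump of half-width β centred at $-\omega$. The bump and its derivative are $O(\beta^{-2})$, and $|\hat f'(x)|\le C|x|e^{-W(x)}$ for $|x|\ge1$. Put $\sigma=1+\beta/y$, so that $\sigma|\omega|-\beta\ge|\omega|$ when $|\omega|\ge y$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$|\hat G(\sigma\omega)|\le C\beta^{-2}|\omega|\,e^{T-W(\omega)}\qquad(|\omega|\ge y).\tag{16}$$

Let $H(\omega)=\int_{-\Delta'}^{\Delta'}G(t)e^{-i\sigma\omega t}dt$. For real ω it differs from $\hat G(\sigma\omega)$ by at most $C\beta^{-2}$. The function
$$Q(z)=H\big(\sqrt{z^2+y^2}\big)\,H\big(-\sqrt{z^2+y^2}\big)$$
is entire, has exponential type at most $2\sigma\Delta'$, and is bounded on the real line. Such a function satisfies $\log|Q(z)|\le2\sigma\Delta'\,\mathrm{Im}\,z+\mathcal P[\log|Q|](z)$ in the upper half plane (Koosis, 1988, Chapter III).

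By (16), $\frac12\log|Q(t)|\le\log(C\beta^{-2}|t+iy|)+u(t)$ for real $t$. Hence (10) gives, for $0\le x\le y$,
$$\tfrac12\log|Q(ix)|\le\log(C\beta^{-2}y)+u(ix)+(\sigma\Delta'-\Delta)x .$$
Here $u(ix)\le u(iy)=J$, and $(\sigma\Delta'-\Delta)y=\beta\Delta+\sigma\le3$. Also $Q(ix)=|H(\sqrt{y^2-x^2})|^2$. Thus $|\hat G(\sigma\omega)|\le C\beta^{-2}ye^J$ for $|\omega|\le y$.

For $|\omega|\ge y$, **A5** and (12) give $e^{T-W(\omega)}\le C(y/\omega)^4e^J$, which we insert in (16). Fourier inversion now yields $\sup|G'|\le C\beta^{-2}y^3e^J$. This contradicts $G(\eta)-G(-\eta)\ge\theta/2$ if $c$ is small. ∎

**Lemma 3.6.** *Under the conditions of Lemma 3.5, for large $n$:*

*(a) If $T\ge\log(1/\rho)$, then $R_n\ge c\,\eta(\Delta,T)$.*

*(b) If $h\in[h_0,1]$ and $T\ge\frac12\log(nh^d)-\log\chi(\Delta)$, then $R_n\ge c\min\{h^s,\eta(\Delta,T)\}$.*

**Proof:** Fix a small $\theta<1-\alpha$. We construct two priors, under which $m(x_0)=\pm\eta$ and the other pixel values are independent. Each pixel will belong to $D$ with probability at least $1-\theta$. By Hoeffding's inequality and a union bound over the at most $n$ windows, the requirement on $D$ in **A2** then holds with probability tending to one. The gap condition holds because $\eta\le1/y$.

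It therefore suffices to show that the two laws of the data are within total variation distance $1/4$. The pixel $x_0$ contributes $O(\eta+\rho)$, which is as small as we please.

(a) Take $\mu=\pm\eta$ with $\eta=\theta\,\eta(\Delta,T)$. Let $\nu^\pm$ be the positive and negative parts of ν. They have a common mass $p\le\theta/2$. Draw the pixel values from
$$G_\pm=(\delta_{\pm\eta}+\nu^\mp)/(1+p).$$
Then $(G_+-G_-)*f=r/(1+p)$. By the Neumann series, $G_\pm$ have convolution inverses of norm at most $3$. The function
$$k=G_+^{-1}*G_-^{-1}*r/(1+p)$$
has integral zero, and $\int|k|\le9\sqrt\pi\,\theta\rho$. Choose the error densities $f_\pm$ proportional to $f+G_\mp*k^\mp$. They have the same normalizing constant and satisfy **A3**. Moreover $G_+*f_+=G_-*f_-$, so all pixels other than $x_0$ have identical laws under the two priors.

(b) Let φ be a smooth bump supported on $[-1,1]^d$, with $0\le\varphi\le\varphi(0)=1$. Take $\mu(x)=\pm\eta\varphi\{(x-x_0)/h\}$, where $\eta=\theta\min\{h^s,\eta(\Delta,T)\}$. The error density is $f$, and $m=0$ outside the window.

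Inside the window, apply Lemma 3.5 to each $\eta_j=|\mu(x_j)|$ to obtain $\nu_j$ and $r_j$, and let $p_j$ be the mass of $\nu_j^+$. Let Π have density $\frac12(|t|-\Delta)^{-2}$ on $\{|t|\ge\Delta+1\}$. Draw $m(x_j)$ from
$$G_{j,\pm}=(1-\theta)(\delta_{\pm\eta_j}+\nu_j^\mp)+\{\theta-(1-\theta)p_j\}\,\Pi .$$
The two densities of $Y_j$ differ by $(1-\theta)r_j$, and both are at least $c\,\theta\chi(\Delta)^2/(1+t^2)$. For $|t|\le\Delta/2$ this lower bound comes from the atom at $\pm\eta_j$. For $|t|>\Delta/2$ it comes from the unit interval in the support of Π that is nearest to $t$.

The chi-squared divergence at each pixel is thus at most $C\theta e^{-2T}/\chi(\Delta)^2\le C\theta/N$. For the whole window it is at most $e^{C\theta}-1$, which is small. ∎

### 3.4 Completion of the proofs

A normal scale mixture satisfies $-\log\chi(\Delta)\le C(1+\Delta^2)$. If $V$ is unbounded, then $-\log\chi(\Delta)=o(\Delta^2)$ as $\Delta\to\infty$.

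For the lower bound in Theorem 3.2, let $T=T(h_*)$. If $\Delta>\tau(1)$, then $J(\Delta,T)\ge T-W(1)$ by (12). Hence $h_*^s\le Cr_n\le CR_n$.

Otherwise $\Delta=O(\sqrt T)$ by (13). If $T=\log(1/\rho)$, we apply Lemma 3.6(a). This case always occurs when $\rho\ge h_0^s$. If $T=\frac12\log(nh_*^d)$, we apply Lemma 3.6(b) at precision $T'=T-\log\chi(\Delta)\le CT_0$, noting from (5) that $J(\Delta,T')\le J(\Delta,T)-\log\chi(\Delta)$. In either case $y\le T_0^C$ by **A5**. This proves Theorem 3.2.

It remains to prove Theorem 3.1(iii), where $\Delta^*\to\infty$. Fix $K>1$. If $\rho\ge h_0^s$, put $T=T_0$. Otherwise put $h=Kh_0$ and $T=\frac12\log(nh^d)-\log\chi(\Delta+1)$. Under each of the three alternative hypotheses,
$$T_0\le T\le T_0+o(\Delta^{*2}).$$
For $x\in[\Delta,\Delta+1]$, (13) gives $\tau(1)-x\ge c\Delta^*$. Let $y(x)$ solve $\tau(y)=x$, and put
$$\ell(x)=T-J(x,T)=\max_{y\ge0}\int_0^y\{\tau(v)-x\}\,dv .$$
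Then $\ell'(x)=-y(x)$. The first formula in (2) gives $\tau(v)\ge\tau(1)-W'(1)v$. Consequently
$$\ell(x)\ge\frac{\{\tau(1)-x\}^2}{2W'(1)}\ge c\Delta^{*2}.$$

We now use Borel's growth argument. If $y(x)>\ell(x)^2$ throughout $[\Delta,\Delta+1]$, then $(1/\ell)'>1$ there. This would give $\ell(\Delta+1)<1$, which is false for large $n$. So some $x$ in the interval has $y(x)\le\ell(x)^2$, and for this $x$,
$$\eta(x,T)\ge c\,\ell(x)^{-7}e^{\ell(x)-T}\ge r_n\,e^{c\Delta^{*2}}.$$
Signals with gap $x$ also have gap Δ, so we may apply Lemma 3.6 at height $x$. It gives $R_n\ge cK^sr_n$ for large $n$, with $c$ independent of $K$. Since $K$ was arbitrary, Theorem 3.1 is proved. ∎

## 4 Results for specific noise laws

We assume **A1**–**A4**, and take $\rho=0$ unless stated otherwise. Then $T_0=\frac s{2s+d}\log n$. All the laws below are normal scale mixtures; see Andrews and Mallows (1974) for the Laplace, logistic and Student cases. To evaluate $J$ we use $J(0,T)=0$ and $\partial J/\partial\Delta=y$, where $\tau(y)=\Delta$.

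### 4.1 Non-Gaussian noise

For Laplace noise, $W(\omega)=\log(1+\omega^2)$, and Theorem 3.1(i) applies. The same is true of symmetric stable noise with index below one. For these laws the local linear M-smoother with kernel (4) attains the rate $n^{-2/(4+d)}$ for $s=2$, even at a pixel next to a fixed jump.

For Cauchy noise with scale $b$, we have $W(\omega)=b|\omega|$ and $\tau(y)=(2b/\pi)\,\mathrm{arccosh}\{T/(by)\}$. This gives $J=\gamma T$, where
$$\gamma=\frac2\pi\arcsin\tanh\frac{\pi\Delta}{2b}.$$
Standard logistic noise has $W'(\omega)\to b=\pi$. Student noise with $k\ge1$ degrees of freedom has $W'(\omega)\to b=\sqrt k$. Since (5) is monotone in $W$, these laws have $J=(\gamma+o(1))T$ for fixed Δ. In all three cases **A5** holds and $V$ is unbounded. Hence the critical height, and the rate at a fixed height, are
$$\Delta^*\sim\frac{2b}\pi\log\log n,\qquad R_n=n^{-s\gamma/(2s+d\gamma)+o(1)} .$$
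Next to a fixed jump, a window of $N$ pixels is thus worth $N^{\gamma+o(1)}$ observations.

For stable noise with $W(\omega)=|\omega|^p$ and $1<p<2$, the critical height is
$$\Delta^*\sim\frac{2p}{\pi(p-1)}\,T_0^{1-1/p}.$$

### 4.2 Gaussian noise

For standard Gaussian noise, λ is a unit mass at $\Omega=\sqrt{2T}$. We obtain
$$\Delta^*\sim\frac2\pi\sqrt{2T_0},\qquad J(\Delta,T)=T\cdot\frac2\pi\int_{-x}^{x}\sqrt{1-t^2}\,dt,\qquad x=\min\Big\{1,\frac{\pi\Delta}{2\sqrt{2T}}\Big\}.$$
If $\rho\ge n^{-s/(2s+d)}$, this threshold is sharp, and $R_n$ equals $e^{-J(\Delta,T_0)}$ up to powers of $T_0$.

If the noise is exactly Gaussian, Theorem 3.2 gives $R_n=\exp\{-(1+o(1))\Delta\sqrt{\log n}\}$ for a fixed jump. We do not determine the constant in the threshold in this case, but we can bound it. For $\Delta=0.58\sqrt{2T_0}$ and $T=T_0+\Delta^2/16$, the formula above gives $J<0.999\,T_0$. Lemma 3.6(b), with $h/h_0$ a small power of $n$, then shows that $R_n/r_n$ grows polynomially. So the critical height lies between $0.58\sqrt{2T_0}$ and $0.637\sqrt{2T_0}$.

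## 5 Discussion and concluding remarks

An M-smoother does not need the two sides of a jump to be separated in the data. At a fixed height, a fixed fraction of the observations lie nearer to the wrong level. The signed kernel makes their influence cancel on average. For noise satisfying **A5**, this cancellation gives the jump-free rate at a fixed height exactly when $\int_1^\infty W(\omega)\omega^{-2}d\omega$ converges.

The results have several limits. The kernel requires the noise law, up to the tolerance ρ, and we have not treated a data-driven choice of Δ, α or $s$. The bounds concern the error in probability. When the piece is a minority, the final selection can fail with probability up to about $2q$, for the same reason as in Rue et al. (1997), and such failures may dominate the mean squared error. The lower bounds use the freedom of the far side, and need not hold if that side is known to be smooth. The theory is asymptotic, and we have not examined the estimator numerically.

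The sharp constant remains open for exactly known noise with bounded $V$, including the Gaussian. Few observations then fall halfway between the levels, and a kernel that is allowed to be large there may do somewhat better than ours.
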